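# Online Density Estimation of Nonstationary Sources From an Unknown Exponential Family: The Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study online density estimation of a drifting memoryless source whose exponential family is unknown. Neither the sufficient statistics nor the carrier distribution is given. For alphabet size K, horizon T, and total parameter drift C, we show that the minimax log-loss regret is $K+T^{1/3}C^{2/3}$ up to a logarithmic factor. We then construct a polynomial-time estimator whose expected regret, up to logarithmic factors, has one additional term, $\min\{C^{1/2}T^{1/4}K^{3/8},(CTK)^{1/3}\}$. This term can dominate polynomially. Under the bipartite planted clique conjecture, no polynomial-time estimator avoids it when it is below $\sqrt T$. This determines the exponent of the best polynomial-time regret for every $K\le T$ when $C\le T^{1/8}$. An unconditional bound for low-degree estimators also covers larger drifts. For individual sequences with $K\le C$, we attain the rate $\sqrt{CT}$ in polynomial time, up to logarithmic factors, and show that its exponent cannot be improved under a standard hypothesis on random constraint satisfaction.**

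***Index Terms*— Dynamic regret, exponential family, nonstationary source, online density estimation, planted clique, statistical-computational gap.**

## I. Introduction

Sequential estimators for drifting sources usually start from a given exponential family and track its natural parameter [1], [2]. Gokcesu and Kozat [1] obtained $O(\sqrt{CT})$ regret in this way without knowing the horizon or the drift. Their aim was an efficient estimator that needs no information about the source, but one substantial input remains: the family itself. In their Remark 1, they suggest enlarging the sufficient statistic until it covers every candidate family, and they note that this inflates the regret. We ask what an unknown family must cost, both with and without a limit on computation.

The observations $x_1,\ldots,x_T$ take values in $\{1,\ldots,K\}$. A *source* is a sequence of distributions

$$f_t(x)=h(x)\exp\big(-\langle\alpha_t,\mathcal T(x)\rangle-A(\alpha_t)\big)\tag{1}$$

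where the carrier $h$ is a probability vector, $A$ is the normalizer, and $\mathcal T(x),\alpha_t\in\mathbb R^d$ satisfy

$$\|\mathcal T(x)\|\le1,\qquad\|\alpha_t\|\le D,\qquad\sum_{t=2}^T\|\alpha_t-\alpha_{t-1}\|\le C.\tag{2}$$

Apart from (2), $h$, $\mathcal T$, and the path are arbitrary and unknown. We fix $d,D\ge1$ and assume $2\le K\le T$, $1\le C\le T$, and $T\ge8$. An estimator declares a distribution $\hat f_t$ before seeing $x_t$, and its regret is

$$R_T=\sum_{t=1}^T\log\frac{f_t(x_t)}{\hat f_t(x_t)}.\tag{3}$$

Let $\mathcal R^{\rm src}$ be the supremum of $\mathbf E R_T$ over sources, with independent $x_t\sim f_t$. For a deterministic estimator, let $\mathcal R^{\rm ind}\ge\mathcal R^{\rm src}$ be the supremum of $R_T$ over sources and individual sequences. Our bounds involve

$$Q=T^{1/3}C^{2/3},\qquad\Delta=\min\big\{C^{1/2}T^{1/4}K^{3/8},\,(CTK)^{1/3}\big\}.\tag{4}$$

Note that $C\le Q\le T$. Constants may depend on $d$ and $D$, and $a\lesssim b$ means $a\le c(\log T)^c\,b$ for such a constant $c$.

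For general convex losses, the rate $\sqrt{CT}$ is optimal [3]. For curved losses on a known parameter space, it has been improved to $Q$ [4]–[8], and the optimal dependence on the dimension is now known [9]. To apply these methods to an unknown family, we must treat all $K$ log-probabilities as parameters. Their Euclidean drift can be of order $\sqrt K\,C$, so the bound of [9] becomes $K+K^{2/3}Q$, even if its other constants are held fixed.

Learning the statistics from data has been studied offline [10], [11], as has the estimation of low-rank probability matrices [12]. Computational barriers are familiar for sparse principal components and submatrices [13]–[15]. The closest online result is by Assos, Brahmbhatt, and Hazan [16], who prove such a barrier for tracking a few recurring comparators under exp-concave quadratic losses. Our barrier concerns a correctly specified memoryless source, and we match it with an algorithm. It arises although (2) imposes no sparsity, because a source may spend its drift on rare bursts at unknown times.

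We make the following contributions.

1) We show that the minimax regret is $K+Q$ up to a logarithmic factor, for true sources and for individual sequences.
2) We give a polynomial-time estimator with $\mathcal R^{\rm src}\lesssim K+Q+\Delta$. It does not know $h$, $\mathcal T$, or $C$.
3) We show that $\min\{\Delta,\sqrt T\}$ is unavoidable in polynomial time under the bipartite planted clique conjecture. For low-degree estimators and quadratic risk, we obtain the whole term $\Delta$ unconditionally.
4) We achieve $\mathcal R^{\rm ind}\lesssim\sqrt{(K+C)T}$ in polynomial time, and show that beating $\sqrt{CT}$ by a constant factor would refute random constraint satisfaction problems that are believed to be hard.

Table I shows the resulting rates for bounded drift. At $K=T^{1/3}$, an unrestricted estimator achieves $T^{1/3}$, as if it knew the family. The best polynomial-time rate is $T^{3/8}$, whereas enlarging the statistic gives the bound $T^{5/9}$.

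**Table I.** Optimal $\mathcal R^{\rm src}$ for $C=1$, up to factors $T^{o(1)}$. Optimality in the last column assumes Hypothesis 1.

| Alphabet size | Unrestricted | Polynomial time |
|---|---|---|
| $K\le T^{2/9}$ | $T^{1/3}$ | $T^{1/3}$ |
| $T^{2/9}\le K\le T^{1/3}$ | $T^{1/3}$ | $T^{1/4}K^{3/8}$ |
| $T^{1/3}\le K\le T^{2/5}$ | $K$ | $T^{1/4}K^{3/8}$ |
| $T^{2/5}\le K\le T$ | $K$ | $K$ |

Section II gives the unrestricted rate. Section III builds basic estimators that learn the family from past data, and Section IV mixes them into the universal estimator. Section V proves the computational lower bounds, Section VI treats individual sequences, and Section VII concludes.

## II. Regret Without Computational Limits

We begin with the benchmark for efficient estimators. Its upper bound approximates the path by an unbiased random path with few switches, an idea used in [7].

*Theorem 1:* Let $M=K+Q$. There is an estimator, not depending on $C$, with $\mathcal R^{\rm ind}=O(M\log(4T/M))$. Every estimator has $\mathcal R^{\rm src}=\Omega(M)$.

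*Proof of Theorem 1:* Choose $\epsilon=2^{-i}$, $i\ge0$, with $M/(8T)<\epsilon^2\le M/(2T)$. Fix a source and a sequence.

First, replace $h$ by $\lceil Th\rceil/T$. No entry decreases, and the normalizing sum grows by a factor $1+O(K/T)$, so the total loss grows by $O(K)$. There are at most $\binom{T+2K}{K}$ such carriers.

Next, round every $\alpha_t$ to $\epsilon\lfloor\alpha_t/\epsilon+U\rfloor$, using one uniform $U\in[0,1]^d$. Round every $\mathcal T(x)$ in the same way with an independent offset. The exponent in (1) changes by a zero-mean vector $\xi_t$ with $\|\xi_t\|_\infty=O(\epsilon)$. The second derivative of the log-loss along $\xi_t$ is a variance of $\xi_t(x)$, and hence is $O(\epsilon^2)$. The expected total loss therefore grows by $O(T\epsilon^2)=O(M)$. The number $k$ of switches in the rounded path satisfies $\mathbf Ek\le\sqrt d\,C/\epsilon=O(Q)$.

Give $i$ the prior weight $2^{-i-1}$, and use uniform priors on rounded carriers and statistics. Draw the path from a Markov chain that starts at a uniform lattice point of norm at most $D+\sqrt d$ and redraws it with probability $\epsilon^2/2$ in each round. The negative log-prior of the rounded source is

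$$O\big(K\log(4T/K)+T\epsilon^2+(K+k+1)\log(2/\epsilon)\big).$$

The Bayes mixture loses at most this much to the rounded source. Averaging over the offsets proves the upper bound.

For the lower bound, index sources by $k$ independent uniform signs $s_i$. The average expected regret is at least the mutual information $I(s;x_1^T)\ge\sum_iI(s_i;x_1^T)$. This is $\Omega(k)$ if each sign can be guessed with a constant advantage.

Take $k=\lfloor K/2\rfloor$ and $\alpha_t=0$, and give the $i$th pair of symbols the probabilities $(1\pm s_i/2)/(2k)$. The pair appears with constant probability, and its first occurrence reveals $s_i$ with probability $3/4$. This gives $\Omega(K)$.

Now take two symbols, uniform $h$, and $\mathcal T=\pm1$. Use $k=\lfloor Q\rfloor$ nearly equal blocks, with $\alpha_t=s_i\sqrt{k/T}/2$ in block $i$. The drift is at most $k^{3/2}/\sqrt T\le C$, and a majority vote in each block has a constant advantage. This gives $\Omega(Q)$. □

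## III. Basic Density Estimator

The mixture in Theorem 1 has exponentially many components. In this section, we replace the search over families with a spectral computation.

Let $\kappa=e^{2D}$. From (1) and (2),

$$h/\kappa\le f_t\le\kappa h,\qquad|f_t-f_s|\le2\kappa h\,\|\alpha_t-\alpha_s\|.\tag{5}$$

Here and below, scalar operations on vectors act coordinatewise. Put $\vartheta_t=f_t/\sqrt h$, with $0/0=0$. Let $\nu=\lceil e^2D+\log T\rceil$ and $r=\binom{\nu+d}{d}\lesssim1$. Let $V$ consist of the vectors $\sqrt h\,p(\mathcal T)$, where $p$ is a polynomial of degree at most $\nu$. Taylor expansion of the exponential gives

$$\dim V\le r,\qquad{\rm dist}(\vartheta_t,V)\le\kappa\frac{D^{\nu+1}}{(\nu+1)!}\le\frac\kappa T.\tag{6}$$

Thus, it suffices to learn a subspace of small dimension.

Let $J=\lceil\log_2T\rceil$, and let $\psi$ range over the orthonormal Haar basis on $\{1,\ldots,2^J\}$. A wavelet equals $n^{-1/2}$ and $-n^{-1/2}$ on the two halves of a dyadic interval of length $n$. The wavelets of one length form a *level*. The constant function forms one more level, with $n=2^J$.

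Algorithm 1 learns a subspace from $x_1,\ldots,x_\tau$ and then estimates a stationary density in it. Its ranking step is a version of the diagonal thresholding of Johnstone and Lu [17].

---

**Algorithm 1** Basic Density Estimator Started After Round $\tau\ge5$

1. Let $m=\lfloor\tau/5\rfloor$. For $a=0,\ldots,4$, stream $a$ is $(x_{5i-a})_{i\le m}$.
2. Let $N_x$ count $x$ in stream 0. Set $w(x)=(N_x+\lambda)/m$, with $\lambda=100\log T$. Write $y_t=e_{x_t}/\sqrt{w(x_t)}$, where $e_x$ is a coordinate vector.
3. For each $\psi$, of length $n$, and $a=1,\ldots,4$, form $Y_\psi^a=\sum_{i\le m}\psi(i)y_{5i-a}$. Set coordinate $x$ to zero if $nw(x)<K^{-1/2}$ (for $a=1,2$) or if $nw(x)<K^{-1}$ (for $a=3,4$).
4. In each level, and for $k=1,2,4,\ldots,2^J$, let $S_k$ contain the $k$ functions with the largest scores $s_\psi=\langle Y_\psi^1,Y_\psi^2\rangle$, or the whole level if it is smaller.
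5. For each such set, take eigenvectors for the $\min\{r,K\}$ largest eigenvalues of the symmetric part of $\sum_{\psi\in S_k}Y_\psi^3(Y_\psi^4)^\top$. Let $\Pi$ project onto the span of all these vectors.
6. At time $\tau+1$, declare the uniform distribution. At time $t\ge\tau+2$, let $\bar y_t$ be the average of $y_{\tau+1},\ldots,y_{t-1}$, and declare $\hat f_t^\tau$ proportional to $q_t=\max\{\sqrt w\,\Pi\bar y_t,\ w/(2\kappa^2)\}$.

---

The analysis uses two published inequalities. Let $X_i$ be independent centered $d_1\times d_2$ random matrices, and let $v=\max\{\|\sum\mathbf EX_iX_i^\top\|,\|\sum\mathbf EX_i^\top X_i\|\}$. If $\|X_i\|\le b$, Bernstein's inequality [18] states that

$$\Pr\Big(\big\|\textstyle\sum X_i\big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\dfrac{s^2}{2v+2bs/3}\Big).\tag{7}$$

Without boundedness, and with $c=4(1+2\lceil\log(d_1+d_2)\rceil)$, we have [19]

$$\mathbf E\big\|\textstyle\sum X_i\big\|\le\sqrt{cv}+c\big(\mathbf E\max_i\|X_i\|^2\big)^{1/2}.\tag{8}$$

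Lemma 1 analyzes one eigenvector computation. It needs no eigenvalue gap.

*Lemma 1:* Let $Y=B+F+Z$ and $Y'=B+F'+Z'$ be $K\times k$ matrices, where $B,F,F'$ are deterministic and ${\rm rank}\,B\le r$. Suppose that the columns $z_i,z_i'$ of $Z,Z'$ are independent and centered, that their covariances have norm $\lesssim1$, and that $\mathbf E\max_i\|z_i\|^2\|z_i'\|^2\lesssim K^2$. Let $P$ project onto the top $\min\{r,K\}$ eigenvectors of the symmetric part $H$ of $YY'^\top$. Then

$$\mathbf E\|(I-P)B\|_F^2\lesssim K+\sqrt{kK}+\|F\|_F^2+\|F'\|_F^2.$$

*Proof of Lemma 1:* We may assume $r<K$. Let $O$ project onto the row space of $B$, and put

$$\delta=\tfrac12\|(F+F'+Z+Z')O\|^2+\|(F+Z)(F'+Z')^\top\|.$$

Expanding $u^\top Hu=\langle Y^\top u,Y'^\top u\rangle$ for a unit vector $u$ gives

$$\big|u^\top Hu-\|B^\top u\|^2\big|\le\tfrac12\|B^\top u\|^2+\delta.\tag{9}$$

The kernel of $B^\top$ has codimension at most $r$, so the $(r+1)$th eigenvalue of $H$ is at most $\delta$. If $Pu=0$, then (9) yields $\|B^\top u\|^2\le4\delta$. Hence, $\|(I-P)B\|_F^2\le4r\delta$.

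By independence, $\mathbf E\|ZO\|_F^2=\sum_iO_{ii}\mathbf E\|z_i\|^2\lesssim K$ and $\mathbf E\|ZF'^\top\|_F^2\lesssim K\|F'\|_F^2$. The same bounds hold with the primes exchanged. Finally, (8) applies to $X_i=z_iz_i'^\top$ with $v\lesssim kK$, and gives $\mathbf E\|ZZ'^\top\|\lesssim\sqrt{kK}+K$. These estimates bound $\mathbf E\delta$ as required. □

By (7), with probability at least $1-2T^{-9}$, every $x$ satisfies $|N_x-\mathbf EN_x|\le(\mathbf EN_x+\lambda)/2$. Call this event $\mathcal G$. On $\mathcal G$, (5) implies, for all $t$,

$$h\le2\kappa w,\qquad w/(2\kappa^2)\le f_t+\lambda/m.\tag{10}$$

Define $\theta_t=f_t/\sqrt w=W\vartheta_t$, where $W={\rm diag}\sqrt{h/w}$ has $\|W\|^2\le2\kappa$ on $\mathcal G$. Given stream 0, the remaining $y_t$ are independent, with

$$\mathbf Ey_t=\theta_t,\qquad\mathbf Ey_ty_t^\top={\rm diag}(f_t/w)\preceq2\kappa^2I.\tag{11}$$

The next lemma shows that $\Pi$ captures the past of the source. It is the origin of the term $\Delta$.

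*Lemma 2:* Given any realization of stream 0 in $\mathcal G$,

$$\mathbf E\sum_{t\le\tau}\|(I-\Pi)\theta_t\|^2\lesssim K+C+\Delta.$$

*Proof of Lemma 2:* Define

$$\Theta_\psi^a=\sum_{i\le m}\psi(i)\theta_{5i-a},\qquad\mu_\psi=\|\Theta_\psi^0\|,\qquad\varepsilon_\psi=\max_a\|\Theta_\psi^a-\Theta_\psi^0\|.$$

By (5) and (10), $\|\theta_t\|\lesssim1$ and $\sum_t\|\theta_t-\theta_{t-1}\|^2\lesssim C$. Parseval's identity gives $\sum_\psi\varepsilon_\psi^2\lesssim C$ and

$$\sum_{t\le\tau}\|(I-\Pi)\theta_t\|^2\lesssim C+\sum_\psi\|(I-\Pi)\Theta_\psi^0\|^2.$$

There are $J+1$ levels. We fix one, of length $n$, and bound its contribution $\rho$ to the last sum.

*Signal.* Set $v_\psi=1$ if the support of $\psi$ contains both $m$ and $m+1$, and $v_\psi=0$ if it lies beyond $m$. Otherwise, let $v_\psi$ be the smaller of 1 and the drift within the corresponding $5n$ rounds. Then $\sum_\psi v_\psi\le2C$ over the level. Since wavelets sum to zero, (5) and (10) give

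$$|\Theta_\psi^a(x)|\lesssim v_\psi\sqrt{nh(x)}\lesssim v_\psi\sqrt{nw(x)}.\tag{12}$$

In particular, $\mu_\psi,\varepsilon_\psi\lesssim v_\psi\sqrt n$, and so

$$\rho\le\sum_\psi\mu_\psi^2\lesssim Cn.\tag{13}$$

By (12), the coordinates of $\Theta_\psi^a$ deleted in step 3 have squared norm $\lesssim\sqrt K$ for $a=1,2$, and $\lesssim v_\psi^2$ for $a=3,4$.

*Noise.* The vector $Z_\psi^a=Y_\psi^a-\mathbf EY_\psi^a$ is a sum of independent centered vectors of norm at most $2\sqrt K$. By (11), its covariance is at most $2\kappa^2I$. Thus, (7) gives $\|Z_\psi^a\|\lesssim\sqrt K$ with probability $1-T^{-10}$. Integrating the same tail gives $\mathbf E\max_\psi\|Z_\psi^a\|^4\lesssim K^2$.

*Eigenvectors.* Condition also on streams 1 and 2, which determine $S_k$. The vectors $Z_\psi^3,Z_\psi^4$ of the level are independent, because the supports are disjoint. Apply Lemma 1, taking the columns of $B$ to be the projections of $\Theta_\psi^0$, $\psi\in S_k$, onto $WV$. The errors $F,F'$ come from the deleted coordinates, from $\varepsilon_\psi$, and from (6). Their squared Frobenius norms are therefore $\lesssim C$. Hence,

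$$\mathbf E\rho\lesssim K+C+\sqrt{|S_k|K}+\mathbf E\sum_{\psi\notin S_k}\mu_\psi^2.\tag{14}$$

Taking the whole level, which has at most $2T/n$ functions, gives

$$\mathbf E\rho\lesssim K+C+\sqrt{TK/n}.\tag{15}$$

*Scores.* Let $a\in\{1,2\}$. For a retained coordinate, put $b_x=(nw(x))^{-1/2}\le K^{1/4}$. By (12), $b_x|\mathbf EY_\psi^a(x)|\lesssim1$. By (7), $|Z_\psi^a(x)|\lesssim1+b_x$ with probability $1-T^{-10}$, and then $b_x|Y_\psi^a(x)|\lesssim\sqrt K$. Now write

$$s_\psi=\langle\mathbf EY_\psi^1,\mathbf EY_\psi^2\rangle+\langle\mathbf EY_\psi^2,Z_\psi^1\rangle+\langle Y_\psi^1,Z_\psi^2\rangle.$$

For fixed $u$, the sum $\langle u,Z_\psi^a\rangle$ has variance $\lesssim\|u\|^2$, and its independent summands are bounded by $2\max_xb_x|u(x)|$. Apply (7) with $u=\mathbf EY_\psi^2$ and, conditionally on stream 1, with $u=Y_\psi^1$. The last two terms of $s_\psi$ are then $\lesssim\sqrt K+\mu_\psi+\varepsilon_\psi$ in absolute value. For the first term, use $\|\mathbf EY_\psi^a-\Theta_\psi^0\|\lesssim\varepsilon_\psi+K^{1/4}$. We conclude that, for some $\Lambda\lesssim1$ and with probability $1-O(T^{-8})$, all $\psi$ satisfy

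$$|s_\psi-\mu_\psi^2|\le\tfrac12\mu_\psi^2+\Lambda(\sqrt K+\varepsilon_\psi^2).\tag{16}$$

The failure event contributes $\lesssim1$ to (14), by (13).

*Selection.* Let $k$ be the least power of two that is at least $\min\{2C\sqrt n,2^J\}$. At most $2C\sqrt n$ functions have $v_\psi\sqrt n>1$. By (16), all others have score $\lesssim\sqrt K$. If $\psi\notin S_k$, then $S_k\cup\{\psi\}$ contains one of these others, so $s_\psi\lesssim\sqrt K$.

Using (16) again, such a $\psi$ has $\mu_\psi\lesssim K^{1/4}+\varepsilon_\psi$, and thus $\mu_\psi^2\lesssim K^{1/4}\mu_\psi+\varepsilon_\psi^2$. Substitute this in (14), together with $\sum_\psi\mu_\psi\lesssim C\sqrt n$ and $\sqrt{kK}\le k+K$. We obtain

$$\mathbf E\rho\lesssim K+C\sqrt n\,K^{1/4}.\tag{17}$$

Finally, a minimum is at most a weighted geometric mean, so

$$\min\{Cn,\sqrt{TK/n}\}\le(CTK)^{1/3},\qquad\min\{C\sqrt nK^{1/4},\sqrt{TK/n}\}\le C^{1/2}T^{1/4}K^{3/8}.$$

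Combining (13), (15), and (17) gives $\mathbf E\rho\lesssim K+C+\Delta$ for every level. □

## IV. Universal Online Density Estimation

A basic estimator becomes inaccurate when the parameter moves too far, or when the source enters a direction that its past did not reveal. We therefore start one after every round and mix them, following the restart schemes of [20], [21]. For $\tau<5$, let $\hat f_t^\tau$ be uniform.

---

**Algorithm 2** Universal Density Estimator

1. Set $\pi_1(0)=1$. Repeat steps 2–4 for $t=1,\ldots,T$.
2. Declare $\hat f_t=\sum_{\tau<t}\pi_t(\tau)\hat f_t^\tau$, and observe $x_t$.
3. For $\tau<t$, set $\pi_{t+1}(\tau)=(1-1/T)\,\pi_t(\tau)\hat f_t^\tau(x_t)/\hat f_t(x_t)$.
4. Start the basic estimator with $\tau=t$, and set $\pi_{t+1}(t)=1/T$.

---

*Theorem 2:* Algorithm 2 runs in time polynomial in $T$ and satisfies

$$\mathcal R^{\rm src}\lesssim K+T^{1/3}C^{2/3}+\min\big\{C^{1/2}T^{1/4}K^{3/8},\,(CTK)^{1/3}\big\}.$$

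*Proof of Theorem 2:* Each of the $T$ basic estimators forms and diagonalizes $O(\log^2T)$ matrices of size $K$, which proves the first claim.

For the regret, we use a determinant argument in the style of [22]. Let $G_t=I+\sum_{s\le t}\vartheta_s\vartheta_s^\top$. By (6), the eigenvalues of $G_T-I$ after the first $r$ sum to at most $\kappa^2/T$. Since $\|\vartheta_s\|^2\le\kappa$,

$$\log\det G_T\le r\log(1+\kappa T)+\kappa^2/T\lesssim1.\tag{18}$$

Moreover, $\sigma(\tau,t)=\sum_{s=\tau+1}^t\vartheta_s^\top G_\tau^{-1}\vartheta_s$ satisfies

$$1+\sigma(\tau,t)\le\det G_t/\det G_\tau.\tag{19}$$

Partition time into segments, the first being $(0,5]$. A segment that starts after $\tau$ ends at the first $t$ with

$$t=\min\{2\tau,T\},\quad\text{or}\quad\|\alpha_t-\alpha_{\tau+1}\|>C/Q,\quad\text{or}\quad\sigma(\tau,t)>1.$$

This partition depends only on the source. By (2), (18), and (19), it has $\lesssim Q$ segments.

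On a segment $(\tau,\tau']$, the inequality $\pi_{\tau'+1}(\tau)\le1$ shows that the mixture loses at most $\log(4T)$ to estimator $\tau$. It remains to sum the expected divergences ${\rm KL}(f_t\|\hat f_t^\tau)$.

Every declared probability is at least $T^{-O(1)}$, so each divergence is $\lesssim1$. The first segment, the first and last rounds of all segments, and the failures of $\mathcal G$ thus contribute $\lesssim Q$ in total.

Consider any other round $t\in(\tau,\tau']$, and assume that $\mathcal G$ holds for estimator $\tau$. The inequality $\log z\le z-1$ gives

$${\rm KL}(f_t\|\hat f_t^\tau)=\sum_xf_t(x)\log\frac{f_t(x)}{q_t(x)}+\log\sum_xq_t(x)\le\sum_x\frac{(f_t(x)-q_t(x))^2}{q_t(x)}.$$

By (10), $|q_t-f_t|\le|\sqrt w\,\Pi\bar y_t-f_t|+\lambda/m$. Since $q_t\ge w/(2\kappa^2)$ and $w\ge\lambda/m$, the divergence is $\lesssim\|\Pi\bar y_t-\theta_t\|^2+K/\tau$. By (5), (11), and ${\rm rank}\,\Pi\lesssim1$, its expectation given $x_1^\tau$ is

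$$\lesssim\|(I-\Pi)\theta_t\|^2+\frac{C^2}{Q^2}+\frac1{t-1-\tau}+\frac K\tau.\tag{20}$$

As $t\le2\tau$ and $TC^2/Q^2=Q$, the last three terms sum to $\lesssim Q+K$ over all rounds. For the first term,

$$\begin{aligned}\|(I-\Pi)\theta_t\|^2&\le\|(I-\Pi)WG_\tau^{1/2}\|^2\;\vartheta_t^\top G_\tau^{-1}\vartheta_t\\&\le\Big(2\kappa+\sum_{s\le\tau}\|(I-\Pi)\theta_s\|^2\Big)\,\vartheta_t^\top G_\tau^{-1}\vartheta_t.\end{aligned}$$

By Lemma 2, the segment contributes $\lesssim(K+C+\Delta)\,\sigma(\tau,\tau'-1)$ in expectation. We have $\sigma(\tau,\tau'-1)\le1$ by construction, so (19) bounds it by $2\log(\det G_{\tau'}/\det G_\tau)$. These logarithms telescope. Applying (18) and $C\le Q$ completes the proof. □

*Remark 1:* Algorithm 2 needs upper bounds on $d$ and $D$, but not on $C$. Restarting at powers of two removes its dependence on $T$ at a logarithmic cost. Exact eigenvectors are unnecessary, since Lemma 1 only requires $u^\top Hu\le\delta+1$ for unit vectors orthogonal to the selected subspace.

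## V. Computational Lower Bounds

The term $\Delta$ exceeds both $K$ and $Q$ exactly when

$$\max\{Q^{2/3},C\}<K<\min\{Q^{6/5},\sqrt{CT}\}.$$

We now show that this excess reflects the difficulty of the problem. Both constructions use $d=1$.

### A. Polynomial-Time Estimators

We use the bipartite planted clique conjecture, as formulated by Brennan and Bresler [15].

*Hypothesis 1:* Let $N,m\to\infty$ be polynomially related, with $k=o(\sqrt N)$ and $k'=o(\sqrt m)$. No randomized polynomial-time test distinguishes, with vanishing error probabilities, a uniform $N\times m$ binary matrix from one in which a random $k\times k'$ submatrix has been set to ones.

*Theorem 3:* Fix rational $\beta\in(0,1]$, $\gamma\in[0,1]$, and $\epsilon\in(0,1)$. Let $K=\lceil T^\beta\rceil$ and $C=T^\gamma$. Under Hypothesis 1, no randomized polynomial-time estimator has

$$\mathcal R^{\rm src}=O\big(T^{-\epsilon}\min\{\Delta,\sqrt T\}\big).$$

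*Proof of Theorem 3:* If $\gamma\ge1/4$, then $Q\ge\sqrt T$ and Theorem 1 suffices. Otherwise, let $m$ be the largest power of two not exceeding $\min\{K/2,(T/C^2)^{2/3}\}$, and put

$$N=\lfloor C\sqrt T\,m^{-1/4}\rfloor,\quad n=\lfloor T/N\rfloor,\quad k=\lfloor N^{1/2-\epsilon/4}\rfloor,\quad k'=\lfloor m^{1/2-\epsilon/4}\rfloor.$$

Then $n\ge m$, $Nm\le T$, and $\sqrt{Nm}=\Omega(\min\{\Delta,\sqrt T\})$. An estimator with the stated regret therefore has $\mathcal R^{\rm src}=o(L)$, where $L=kk'/\log^4T$. We turn the matrix into a stream in three steps, using Gaussian reduction techniques from [14], [15].

First, let $\zeta=1/\log T$, and let $\varphi_z$ be the $\mathcal N(z,1)$ density. Replace each one by a draw from $\varphi_\zeta$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\zeta)_+$, using rejection sampling. The inequality $\varphi_\zeta>2\varphi_0$ holds only beyond $\zeta^{-1}\log2$. Hence, a uniform bit becomes $\mathcal N(0,1)$ up to total variation $e^{-\Omega(\log^2T)}$, while a planted entry becomes $\mathcal N(\zeta,1)$.

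Second, multiply the columns by independent random signs, and apply the normalized Hadamard transform to every row. The noise remains independent standard Gaussian. The $k$ planted rows now share a mean $u$ with $\|u\|^2=\zeta^2k'$. By Hoeffding's inequality, $\|u\|_\infty\le\sqrt{k'/m}$ with probability $1-o(1)$.

Third, let $M=\lceil(n/m)\log^2T\rceil$. Split every entry $z$ into the $M$ copies $z/\sqrt M+g_i-\bar g$, where the $g_i$ are fresh standard Gaussians with average $\bar g$. If $z\sim\mathcal N(u_j,1)$, the copies are independent $\mathcal N(u_j/\sqrt M,1)$ variables.

Each row now emits a block of $n$ symbols. For each symbol, draw a uniform column $j$, and output $j$ together with the sign of the next unused copy in that entry. A given entry runs out of copies with probability at most $(en/(mM))^M$, which is superpolynomially small. Pad the stream to length $T$ with uniform symbols. Polynomially many bits of precision reproduce this procedure up to total variation $o(1)$.

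Let $f^0$ be uniform on these $2m\le K$ symbols. Up to total variation $o(1)$, a uniform matrix yields independent draws from $f^0$. A planted matrix yields a mixture of memoryless sources, each of which uses

$$f^1(j,\pm)=\Phi(\pm u_j/\sqrt M)/m$$

on $k$ blocks and $f^0$ elsewhere. Here $\Phi$ is the normal distribution function.

These sources satisfy (1) and (2). To see this, let $a=\|\log(f^1/f^0)\|_\infty=O(\sqrt{k'/n})=o(1)$. Take $h=f^0$, $\mathcal T=-a^{-1}\log(f^1/f^0)$, and $\alpha_t\in\{0,a\}$. The drift is at most

$$2ka=o\big(Nm^{1/4}/\sqrt T\big)=o(C).$$

Run the estimator on the stream, and report a planted matrix if

$$\Gamma=\prod_{t=1}^T\frac{\hat f_t(x_t)}{f^0(x_t)}\ge T.\tag{21}$$

Under $f^0$, we have $\mathbf E\Gamma\le1$, so this happens with probability at most $1/T$.

Under a planted source, $\log\Gamma=\sum_t\log(f_t/f^0)(x_t)-R_T$. The sum has mean $\Theta(kn\|u\|^2/(mM))=\Theta(L)$ and variance $O(L)$. It is therefore $\Omega(L)$ with probability $1-o(1)$. Since $\mathbf Ee^{-R_T}\le1$, we also have $\mathbf E\max\{R_T,0\}\le\mathcal R^{\rm src}+1=o(L)$. Markov's inequality now shows that (21) holds with probability $1-o(1)$. This contradicts Hypothesis 1. □

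*Corollary 1:* Under Hypothesis 1, and with $K,C$ as in Theorem 3, the optimal exponent of $\mathcal R^{\rm src}$ in polynomial time is that of $K+Q+\Delta$ whenever $\Delta\le\sqrt T+K+Q$. This includes every $K$ when $C\le T^{1/8}$.

*Proof of Corollary 1:* Combine Theorems 1–3. If $C\le T^{1/8}$, then $\Delta\le T^{5/16}K^{3/8}\le\max\{\sqrt T,K\}$. □

### B. Low-Degree Estimators

For larger drifts, the hard blocks are shorter than the alphabet, and the reduction no longer reaches $\Delta$. We cover this range in the low-degree model [23], [24].

A function of the observations has *degree at most* $\ell$ if it is a sum of functions that each depend on at most $\ell$ observations. Such estimates need not be positive. As is usual in this model, we use the quadratic risk

$$\mathcal E=\sup\sum_{t=1}^TK\,\mathbf E\|\hat f_t-f_t\|^2$$

where the supremum is over sources with uniform carrier. For distributions within constant factors of uniform, the summands are comparable to the expected log-loss regrets. Since $\Delta\le Q$ for $K\le C$, only larger alphabets need to be considered.

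*Theorem 4:* Let $K\ge2\ell C$ be even. If every $\hat f_t(x)$ has degree less than $\ell$, then $\mathcal E=\Omega(\Delta/\sqrt\ell)$.

*Proof of Theorem 4:* Put $K'=K/(2\ell)$. We choose a block length $n$, a number $k$ of active blocks among $N=\lfloor T/n\rfloor$, and a bias $a$, as follows.

1) If $T\ge C^2\sqrt{K'}$, take $n=\lceil\sqrt T K'^{1/4}/C\rceil$, $k=\lfloor\sqrt N\rfloor$, and $a=K'^{1/4}/(4\sqrt n)$.
2) Otherwise, take $n=\lfloor(TK'/C^2)^{1/3}\rfloor$, $k=\lfloor C\rfloor$, and $a=1/4$.

In both cases, $1\le k\le N$, $a\le1/4$, and $4ka\le C$. Moreover, $L=kna^2$ satisfies

$$na^2\le\sqrt{K'},\qquad L\le\sqrt{NK'},\qquad L=\Omega(\max\{1,\Delta/\sqrt\ell\}).\tag{22}$$

Write the symbols as $(j,\pm)$, $j\le K/2$. Draw a uniform $u\in\{\pm1\}^{K/2}$, and let $\mathcal T_u(j,\pm)=\pm u_j$. Choose $k$ of the $N$ blocks uniformly. On each chosen block, let $b_t$ be constantly $a$ or $-a$, with independent uniform signs, and let $b_t=0$ elsewhere. The source $f_t=(1+b_t\mathcal T_u)/K$ has $|\alpha_t|\le2a$ and drift at most $4ka\le C$.

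The likelihood ratio of this mixture to the uniform stream is

$$\sum_{S\subseteq\{1,\ldots,T\}}\mathbf E\Big[\prod_{t\in S}b_t\Big]\,\mathbf E_u\Big[\prod_{t\in S}\mathcal T_u(x_t)\Big].$$

Under the uniform stream, these terms are orthogonal, and those with $|S|>\ell$ are orthogonal to all functions of degree at most $\ell$. Term $S$ has squared norm $(\mathbf E\prod_Sb_t)^2\,\mathbf E\omega^{|S|}$, where $\omega$ is an average of $K/2$ uniform signs. For $|S|\le\ell$, the last moment is at most $K'^{-|S|/2}$.

The coefficient $\mathbf E\prod_Sb_t$ vanishes unless $S$ lies within the blocks and meets each in an even number of rounds. If $S$ meets $j$ blocks, the coefficient lies between 0 and $(k/N)^ja^{|S|}$. By (22), the terms with $|S|\le\ell$ therefore have total squared norm at most

$$\Big[1+\frac{k^2}{N^2}\Big(\cosh\frac{na^2}{\sqrt{K'}}-1\Big)\Big]^N\le\exp\Big(\frac{L^2}{NK'}\Big)\le e.\tag{23}$$

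Let $g_t=K\hat f_t-1$, let $\bar g_t$ be its average over the alphabet, and put $\Sigma=\sum_t(g_t(x_t)-\bar g_t)$. This statistic has degree at most $\ell$. Under the uniform stream, it is a sum of martingale differences with $\mathbf E\Sigma^2\le\mathcal E$. By (23) and the Cauchy–Schwarz inequality, its mean under the mixture is at most $\sqrt{e\mathcal E}$.

On the other hand, given the source and the past, its $t$th term has mean

$$K^{-1}\langle g_t,b_t\mathcal T_u\rangle\ge\tfrac12\big(b_t^2-K\|\hat f_t-f_t\|^2\big).$$

Summing gives $(L-\mathcal E)/2\le\sqrt{e\mathcal E}$. Since $L=\Omega(1)$, we obtain $\mathcal E=\Omega(L)$. □

## VI. Individual Sequences

Theorem 2 uses the independence of the observations, whereas the guarantee in [1] holds for every sequence. We first show that its rate survives an unknown family when $K\le C$. The method is the semidefinite lifting of [25], which [26] combines with a kernel on time. The learning rates are mixed as in [1].

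*Theorem 5:* There is a deterministic polynomial-time estimator with $\mathcal R^{\rm ind}\lesssim\sqrt{(K+C)T}$.

*Proof of Theorem 5:* Replacing $h$ by $h+1/T$ costs $O(K)$. Append the coordinate $-\log(h(x)+1/T)$ to $\mathcal T(x)$ and the coordinate 1 to $\alpha_t$. The comparator is now proportional to $e^{-\langle\alpha_t,\mathcal T(x)\rangle}$, and both vectors have norm $\lesssim1$.

Extend the path constantly to time $2^J$. Let $\phi_t$ have the coordinates $\sqrt n\,\psi(t)$, so that $\|\phi_t\|^2=J+1$, and expand $\alpha_t=\sum_\psi c_\psi\phi_t(\psi)$. Every $\|c_\psi\|$ is $O(1)$, and for a wavelet it is also at most the drift in its support. Hence, $\sum_\psi\|c_\psi\|^2\lesssim C$. The Gram matrix $Z$ of the $p=K+2^J$ vectors $\mathcal T(x)$ and $c_\psi$ thus has ${\rm tr}\,Z\lesssim K+C$.

For a learning rate $\eta\le(2J+2)^{-1/2}$, define

$$Z_t=\frac1p\exp\Big(-\sum_{s<t}(\eta X_s+\eta^2X_s^2)\Big),\qquad X_t=\frac12\begin{pmatrix}0&g_t\phi_t^\top\\\phi_tg_t^\top&0\end{pmatrix}.$$

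Here $g_t=e_{x_t}-\hat f_t$, and we declare $\hat f_t$ proportional to $\exp(-Z_t^{12}\phi_t)$, where $Z_t^{12}$ is the upper right block. By convexity, the regret in round $t$ is at most ${\rm tr}((Z_t-Z)X_t)$.

We have $\|\eta X_t\|\le1/2$, and $e^{-y-y^2}\le1-y$ for $y\le1/2$. The Golden–Thompson inequality ${\rm tr}\,e^{X+Y}\le{\rm tr}(e^Xe^Y)$ therefore gives ${\rm tr}\,Z_{t+1}\le{\rm tr}\,Z_t-\eta\,{\rm tr}(Z_tX_t)$. Sum over $t$, and apply Klein's inequality ${\rm tr}\,Y\ge{\rm tr}(Z\log Y-Z\log Z+Z)$ with $Y=Z_{T+1}$. This yields

$$\sum_t{\rm tr}((Z_t-Z)X_t)\le\frac{1+({\rm tr}\,Z)\log(p\,{\rm tr}\,Z)}\eta+\eta\sum_t{\rm tr}(ZX_t^2).$$

Since $\|g_t\|_1\le2$,

$$4\,{\rm tr}(ZX_t^2)=\|\phi_t\|^2\Big\|\sum_xg_t(x)\mathcal T(x)\Big\|^2+\|g_t\|^2\|\alpha_t\|^2\lesssim1.$$

The regret is thus $\lesssim(K+C)/\eta+\eta T$. A uniform Bayes mixture over $\eta=2^{-i}(2J+2)^{-1/2}$, $0\le i\le J$, completes the proof. □

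We next relate improvements of this rate to random constraint satisfaction. For $n=2^j-1\ge3$, let $\mathcal H\subset\{\pm1\}^n$ be the Hadamard code. It consists of the $n+1$ characters of $\mathbb F_2^j$, evaluated at the nonzero points, and is a group under coordinatewise multiplication.

An instance consists of $N$ tuples of $n$ literals over $m$ variables. An assignment $u\in\{\pm1\}^m$ gives the literal $(i,\pm)$ the value $\pm u_i$, and satisfies a tuple if its values form a word of $\mathcal H$. A random instance has independent uniform literals. A *refuter* answers "random" with probability $1-o(1)$ on a random instance, and with probability $o(1)$ on every instance in which some assignment satisfies at least half of the tuples.

*Hypothesis 2:* For fixed $n$ and $N=\Theta(m)$, there is no randomized polynomial-time refuter.

This is a special case, stated for randomized algorithms, of the hypothesis of Barak, Kindler, and Steurer [27]. It is supported by sum-of-squares lower bounds [28]. The use of a learner as a refuter follows [29].

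*Theorem 6:* Let $K=2m$, $T=nN$, and $C=N/(2n)\to\infty$. A deterministic polynomial-time estimator with $\mathcal R^{\rm ind}\le\sqrt{CT}/10$ yields a polynomial-time refuter. Consequently, under Hypothesis 2, no such estimator has $\mathcal R^{\rm ind}=O(C^\gamma T^{1-\gamma})$ uniformly over $K\le C\le T$ for any $\gamma>1/2$.

*Proof of Theorem 6:* Multiply the signs in each tuple by an independent uniform word of $\mathcal H$, and concatenate the tuples. Answer "random" unless (21) holds. A random instance gives a uniform stream, so it receives this answer with probability at least $1-1/T$.

Suppose that $u$ satisfies half of the tuples. Independently, each satisfied tuple acquires the all-ones value with probability $1/(n+1)$. With probability $1-o(1)$, this happens for at least $k=\lfloor N/(4n)\rfloor$ tuples.

Take uniform $h$, let $\mathcal T$ be the value of a literal under $u$, and set $\alpha_t=-1$ on $k$ such tuples and $\alpha_t=0$ elsewhere. The drift is at most $2k\le C$. On these tuples, the comparator gains $1-\log\cosh1>1/2$ per symbol over the uniform distribution. Since $\sqrt{CT}=N/\sqrt2$, we eventually have

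$$\log\Gamma\ge kn/2-N/(10\sqrt2)\ge N/20\ge\log T.$$

This proves the first claim. For the second, take $N=4nm$, so that $K=C=T/(2n^2)$. Then $C^\gamma T^{1-\gamma}=(2n^2)^{1/2-\gamma}\sqrt{CT}$, and a sufficiently large fixed $n$ contradicts Hypothesis 2. □

*Remark 2:* For the same parameters, Theorem 1 achieves $O(n^{-1/3}\log n)\sqrt{CT}$, so this barrier is computational. Hypothesis 2 concerns fixed $n$, and therefore does not exclude a better exponent accompanied by powers of $\log T$. Excluding that requires the hypothesis for $n$ as large as a small power of $m$, a case that the reduction also covers.

## VII. Conclusion

Without a limit on computation, an unknown exponential family adds only about $K$ to the regret $T^{1/3}C^{2/3}$ of tracking a known one. A polynomial-time estimator can learn the family at the further cost $\Delta$, by combining spectral estimates over exponentially spaced time scales. Under the bipartite planted clique conjecture, this cost is necessary up to $\sqrt T$, even for a source that alternates between the uniform distribution and one unknown distribution. Beyond $\sqrt T$, our matching lower bound applies to low-degree estimators only. For individual sequences, the rate $\sqrt{CT}$ reappears as a computational barrier, and the complete polynomial-time tradeoff among $K$, $C$, and $T$ remains open.
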